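# Minimal-order control refinement for discrete-time descriptor systems: exact bounds via matchings of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control refinement for descriptor systems yields controllers that run a copy of the abstraction, with all of its $m$ states. We ask how many states are needed when the abstract controller is static and linear, the abstract initial state is free, and the concrete initial set is bounded with non-empty interior. If the finite zeros of an associated pencil are semisimple, the least order of a linear time-invariant refinement equals the deficiency $\delta$ of a matroid matching problem. If the plant is also left-invertible and these zeros are in general position, the least order over all uniformly Lipschitz controllers, including nonlinear and time-varying ones, is exactly $\lceil\delta/2\rceil$. Without spectral assumptions, linear refinement can need $m-2$ states and continuous refinement $\lfloor m/2\rfloor-1$ states, and both numbers are within one of the worst case.

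## 1. Introduction

Models with algebraic couplings and many states are hard to use for controller design. Hierarchical control therefore designs the controller for a simpler abstract model and transfers it to the concrete model along a simulation relation (Tabuada, 2009; Girard and Pappas, 2009). Chen et al. (2017) proved that this transfer, called exact control refinement, is possible for discrete-time descriptor systems. Haesaert et al. (2021) extended it to approximate relations.

The controller of Chen et al. contains the controlled abstract system. Even a static abstract controller is thus refined to a controller with $m$ states, where $m$ is the order of the abstraction. In their closing example these states can all be eliminated, because the abstract state is a linear function of the concrete one.

In this paper, we determine how far such an elimination can go. We work in the setting of that example: a static linear abstract controller, a free abstract initial state, and a bounded concrete initial set with non-empty interior. When the relevant poles and zeros are semisimple, the only obstruction is parity. An oscillating mode occupies two real dimensions, and the available modes may not fit together to fill the plant's state space. We show that the number $\delta$ of dimensions left over is the least order of a linear refinement.

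Our main result concerns left-invertible plants with poles and zeros in general position. For these, a nonlinear controller can do with $\lceil\delta/2\rceil$ states, although the plant, the abstraction and the abstract controller are all linear. No controller with uniformly bounded gains can do with fewer.

The cost of running the abstraction inside the controller has been studied for general transition systems. Reissig et al. (2017) and Calbert et al. (2024a,b) characterise the relations for which a prescribed architecture, such as a memoryless one, works for all abstract controllers. Here we fix the abstract controller and minimise the order over all architectures. Minimal-order linear design goes back to dynamic covers and model matching (Wonham and Morse, 1972; Morse, 1976), and our first lemmas are in that tradition. Nonlinear feedback is known to outperform linear feedback for uncertain plants (see, e.g., Shakouri et al., 2026), whereas our plant is known exactly. To our knowledge, the least order of an exact refinement has not been determined before, for either linear or nonlinear controllers.

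Section 2 fixes the setting and states the problem. Section 3 proves worst-case and generic bounds, followed by the two exact formulas. Section 4 concludes.

## 2. The behavioural setting

### 2.1 Descriptor systems and their abstractions

The concrete descriptor system (DS) $\Sigma$, or plant, is

$$Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)\in\mathbb X_0, \tag{1}$$

with $t\in\mathbb N=\{0,1,\dots\}$ and $E,A\in\mathbb R^{n\times n}$. The matrix $B\in\mathbb R^{n\times p}$ has rank $p$, and $C\in\mathbb R^{k\times n}$ has rank $k\ge1$. A pair $(x,x^+)$ is a *transition* if $Ex^+-Ax\in\operatorname{im}B$. A transition determines its input, so we identify a trajectory with its state sequence.

The abstract DS $\Sigma_a=(E_a,A_a,B_a,C_a)$ has the same form, with state $x_a\in\mathbb R^m$ and output in $\mathbb R^k$. A set $\mathcal R\subseteq\mathbb R^m\times\mathbb R^n$ is a *simulation relation* from $\Sigma_a$ to $\Sigma$ if every $(x_a,x)\in\mathcal R$ has two properties:

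1. $C_ax_a=Cx$;
2. for each transition $(x_a,x_a^+)$ there is a transition $(x,x^+)$ with $(x_a^+,x^+)\in\mathcal R$.

The following assumption is in force throughout.

**Assumption 1.** The matrices $[E\ \ {-B}]$ and $[E_a\ \ {-B_a}]$ have full row rank. The set $\mathbb X_0$ is bounded and has non-empty interior, and every abstract initial state is allowed. There is a simulation relation $\mathcal R$ from $\Sigma_a$ to $\Sigma$ that relates each $x_0\in\mathbb X_0$ to some abstract state.

By the rank condition, the abstract transitions have a driving variable form $x_a^+=A_dx_a+B_ds$ with $s$ free. We fix a static linear abstract controller $s=Fx_a$ and put $T=A_d+B_dF$. The controlled abstract output behaviour is

$$\mathcal W=\{(C_aT^tx_a)_{t\in\mathbb N}\mid x_a\in\mathbb R^m\}.$$

It has dimension at most $m$ and is invariant under the shift $(\sigma y)(t)=y(t+1)$.

### 2.2 Controllers and their order

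A behavioural controller adds laws to (1). It is well-posed if each $x_0\in\mathbb X_0$ is left with exactly one continuation. Since these laws may constrain $x(t+1)$, we describe a controller by the closed-loop recursion it produces.

**Definition 1.** A *refinement of order $\ell$* consists of maps $\gamma:\mathbb R^n\to\mathbb R^\ell$ and $\Phi_t:\mathbb R^{n+\ell}\to\mathbb R^{n+\ell}$ such that, for every $x(0)\in\mathbb X_0$, the recursion

$$\big(x(t+1),\xi(t+1)\big)=\Phi_t\big(x(t),\xi(t)\big),\qquad \xi(0)=\gamma(x(0)), \tag{2}$$

generates a trajectory $x$ of $\Sigma$ with $Cx\in\mathcal W$. The refinement is

- *linear* if $\gamma$ is linear and all $\Phi_t$ equal one linear map;
- *Lipschitz* if $\gamma$ and all $\Phi_t$ have a common Lipschitz constant;
- *continuous* if $\gamma$ and all $\Phi_t$ are continuous.

The last two classes allow time-varying controllers. In particular, linear time-varying controllers with bounded gains are Lipschitz.

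**Example 1.** Let $a(s)=s^2+a_1s+a_0$ and $b(s)=s^2+b_1s+b_0$ be distinct real polynomials with non-real roots. Consider

$$\begin{aligned}
\Sigma:&\quad x_1^+=x_2,\quad x_2^+=x_3,\quad 0=-x_3+u,\quad y=b_0x_1+b_1x_2+x_3,\\
\Sigma_a:&\quad x_{a1}^+=x_{a2},\quad 0=-x_{a2}+u_a,\quad y_a=x_{a1},
\end{aligned}$$

with the abstract controller $x_{a2}^+=-a_0x_{a1}-a_1x_{a2}$. Since $x_3^+$ is free, $\{(x_a,x)\mid C_ax_a=Cx\}$ is a simulation relation, and Assumption 1 holds for any admissible $\mathbb X_0$. We shall use $d$ such channels in parallel, with $2d$ distinct polynomials. Then $n=3d$ and $m=2d$.

**Example 2.** The *algebraic plant* is $0=-x+u$, $y=x$, on $\mathbb R^k$. For any $T$ and any surjective $C_a$, take $\Sigma_a=(I,T,I,C_a)$ with the controller $u_a=0$. Equality of outputs is again a simulation relation as required by Assumption 1.

### 2.3 Minimal-order refinement & problem statement

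Under Assumption 1, the main theorem of Chen et al. (2017) states that every well-posed abstract controller has a well-posed concrete counterpart whose controlled outputs are controlled abstract outputs. In our setting, their construction is a refinement of order $m$.

**Problem 1.** Determine the least orders $\mu_{\rm lin}\ge\mu_{\rm Lip}\ge\mu_{\rm cont}$ of a linear, a Lipschitz and a continuous refinement.

## 3. Refinement of minimal order

### 3.1 Covers of the admissible behaviour

Every refinement selects its trajectories from the $\sigma$-invariant vector space

$$\mathcal Z=\{z\in(\mathbb R^n)^{\mathbb N}\mid Ez(t+1)-Az(t)\in\operatorname{im}B\ \ \forall t,\quad Cz\in\mathcal W\}.$$

This is the behaviour left by the canonical controller (Julius et al., 2005). Write $Hz=z(0)$. Following $\mathcal R$ along a controlled abstract trajectory shows that $H\mathcal Z\supseteq\mathbb X_0$. Hence $H\mathcal Z=\mathbb R^n$.

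A *cover* is a finite-dimensional $\sigma$-invariant subspace $Q\subseteq\mathcal Z$ with $HQ=\mathbb R^n$.

**Lemma 2.** $\mu_{\rm lin}=\min\{\dim Q-n\mid Q\text{ is a cover}\}$.

**Proof.** Consider a linear refinement of order $\ell$. The points of $\mathbb R^{n+\ell}$ from which $\Phi$ generates an $x$-trajectory in $\mathcal Z$ form a $\Phi$-invariant subspace. It contains $(x_0,\gamma(x_0))$ for all $x_0\in\mathbb X_0$. These $x$-trajectories therefore form a cover of dimension at most $n+\ell$.

Conversely, let $Q$ be a cover of dimension $n+\ell$. Complete $H|_Q$ to an isomorphism $J=(H,\Xi):Q\to\mathbb R^{n+\ell}$, and take $\Phi=J\sigma J^{-1}$ and $\gamma=0$. ∎

Let $\mathcal V=\{Hz\mid z\in\mathcal Z,\ Cz=0\}$ be the output-nulling subspace of the plant, and put $\nu=n-\dim\mathcal V$. Since $\mathcal V\subseteq\ker C$, we have $\nu\ge k$.

**Lemma 3.** Let $\mathcal W'\subseteq\mathcal W$ be a $\sigma$-invariant subspace and $\mathcal Z'=\{z\in\mathcal Z\mid Cz\in\mathcal W'\}$. There is a $\sigma$-invariant subspace $Q\subseteq\mathcal Z'$ with $HQ=H\mathcal Z'$ and $\dim Q\le\dim\mathcal W'+\dim\mathcal V$.

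**Proof.** The space $\mathcal G=\{(Cz,Hz)\mid z\in\mathcal Z'\}$ has dimension at most $\dim\mathcal W'+\dim\mathcal V$. Choose a linear map $g\mapsto z_g$ from $\mathcal G$ to $\mathcal Z'$ with $(Cz_g,Hz_g)=g$, and define

$$\Psi g=(C\sigma z_g,H\sigma z_g)\in\mathcal G.$$

For $g=(y,x_0)$, the iterates have the form $\Psi^tg=(\sigma^ty,x(t))$. Each $(x(t),x(t+1))$ is a transition and $Cx(t)=y(t)$, so $x\in\mathcal Z'$. The map $g\mapsto x$ is linear and sends $\Psi g$ to $\sigma x$. Take $Q$ to be its image. ∎

### 3.2 Worst-case and generic orders

We first show that, in the worst case, little of the abstract copy can be removed.

**Theorem 4.**

1. Always $\mu_{\rm lin}\le m-k$ and $\mu_{\rm cont}\le\lfloor m/2\rfloor$. If the powers of $T$ are bounded, then also $\mu_{\rm Lip}\le\lfloor m/2\rfloor$.
2. For all $m,n\ge k\ge2$ there is an instance with nilpotent $T$ and $\mu_{\rm lin}=m-k$. If $m\ge2k-2$, this instance has $\mu_{\rm cont}\ge k-2$.

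Taking $k=2$ gives $\mu_{\rm lin}=m-2$, and taking $k=\lfloor m/2\rfloor+1$ gives $\mu_{\rm cont}\ge\lfloor m/2\rfloor-1$.

**Proof.** (1) Lemmas 2 and 3 with $\mathcal W'=\mathcal W$ give $\mu_{\rm lin}\le m-\nu\le m-k$.

There is also a refinement of order $\nu$. The space $\mathcal G$ projects onto $\mathbb R^n$ and contains $\{0\}\times\mathcal V$. Hence there is a linear map $\xi\mapsto y_\xi$ from $\mathbb R^n/\mathcal V$ to $\mathcal W$ such that $(y_\xi,x_0)\in\mathcal G$ whenever $\xi$ is the class of $x_0$. Store this class as a constant controller state. Extend $\Psi$ linearly to $\mathcal W\times\mathbb R^n$, and let $x(t+1)$ be the second component of $\Psi(\sigma^ty_\xi,x(t))$. This law is linear for each $t$, with bounded gains if the powers of $T$ are bounded. Finally, $\min(\nu,m-\nu)\le\lfloor m/2\rfloor$.

(2) In Example 2, take the abstract loop

$$x_{a,1}^+=0,\qquad x_{a,i+1}^+=x_{a,i}\ \ (i<m),\qquad y=(x_{a,1},\dots,x_{a,k-1},x_{a,m}).$$

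Append to the algebraic plant $n-k$ unobserved states obeying $\tilde x^+=\tilde x/2$.

Let $Q$ be a cover. Its elements with $\tilde x=0$ form an invariant subspace of $\mathcal W$ of dimension $\dim Q-(n-k)$, and their initial values fill $\mathbb R^k$. The pair $(C_a,T)$ is observable and $T$ is a single Jordan block. Thus $y_1(0)=0$ on every proper invariant subspace of $\mathcal W$. It follows that $\dim Q=m+n-k$.

Now let $m\ge2k-2$. Every $y\in\mathcal W$ satisfies

$$y_i(k-1)=0,\qquad y_k(m-i)=y_i(0)\qquad(1\le i<k).$$

Given a continuous refinement of order $\ell$, vary the first $k-1$ coordinates of $x_0$ near an interior point of $\mathbb X_0$ and fix the others. At time $k-1$, only $y_k$ and $\xi$ can vary. They determine the varied coordinates, because $m-i\ge k-1$. We obtain a continuous injection from an open subset of $\mathbb R^{k-1}$ into $\mathbb R^{1+\ell}$. Invariance of domain gives $\ell\ge k-2$. ∎

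For a controllable abstraction, a large order requires a structured abstract controller, such as a deadbeat or a decentralised one.

**Theorem 5.** If $(A_d,B_d)$ is controllable, then $\mu_{\rm lin}\le1$ for all $F$ outside a proper algebraic set.

**Proof.** The linear span of $\mathcal R$ is again a simulation relation. Indeed, for a linear combination of related pairs, combine their successors for $s=0$. For general $s$, add the difference between the successors of one fixed pair for $s$ and for $0$. So we may assume that $\mathcal R$ is a subspace.

It projects onto $\mathbb R^n$ by Assumption 1. It projects onto $\mathbb R^m$ because it contains $(0,0)$ and $(A_d,B_d)$ is controllable. Also, $(0,x)\in\mathcal R$ implies $x\in\mathcal V$. Thus $\mathcal R$ induces a linear surjection $G:\mathbb R^m\to\mathbb R^n/\mathcal V$ that does not depend on $F$. If $Y$ is a $T$-invariant subspace on which $G$ is surjective, Lemmas 2 and 3, applied to the outputs from $Y$, give

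$$\mu_{\rm lin}\le\dim Y-\nu. \tag{3}$$

Call a complex $F$ *bad* if $T$ has a repeated eigenvalue, or has a $\nu$-dimensional invariant subspace on which the complexified $G$ is not injective. The bad $F$ form an algebraic set. For the second condition, this holds because projection along a complex Grassmannian preserves algebraic sets.

Not every $F$ is bad. By controllability, the vectors $(\lambda I-A_d)^{-1}B_ds$ span $\mathbb C^m$. Put $v_i=(\lambda_iI-A_d)^{-1}B_ds_i$ for $i\le m$. Then $\det[v_1\cdots v_m]$ and all $\det[Gv_i]_{i\in I}$ with $|I|=\nu$ are non-zero rational functions of the $\lambda_i$ and $s_i$. Choose a point with distinct $\lambda_i$ at which none of them vanishes, and define $F$ by $Fv_i=s_i$. Then $Tv_i=\lambda_iv_i$, so $F$ is not bad.

The real bad $F$ therefore lie in a proper real algebraic set. For any other real $F$, select $\nu$ or $\nu+1$ eigenvalues forming a set closed under conjugation. Apply (3) to the corresponding real invariant subspace. ∎

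### 3.3 Matchings of modes

We now turn to the exact order of a given instance. A *mode* is a minimal non-zero finite-dimensional $\sigma$-invariant subspace $V\subseteq\mathcal Z$. A *real* mode has dimension one and is spanned by a sequence $\lambda^tv$ with $\lambda$ real. An *oscillating* mode has dimension two and is spanned by the real and imaginary parts of a sequence $\lambda^tv$ with $\lambda$ non-real.

**Definition 6.** The *rank* and *excess* of a finite family $\mathcal F$ of modes are

$$\operatorname{rk}\mathcal F=\dim\sum_{V\in\mathcal F}HV,\qquad \operatorname{ex}\mathcal F=\sum_{V\in\mathcal F}\dim V-\operatorname{rk}\mathcal F.$$

A *matching* is a family of excess zero. The *deficiency* is

$$\delta=n-\max\{\operatorname{rk}\mathcal F\mid\mathcal F\text{ is a matching}\}.$$

Let $S$ be the sum of the spaces $HV$ over the real modes. Let $\mathcal A$ be the real span of the skew-symmetric matrices $vw^\top-wv^\top$, where $v,w$ are the initial values of a basis of an oscillating mode.

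The next lemma adapts two classical facts about matroid matching: the Gallai-type identity (Lovász and Plummer, 1986) and the rank formula of Lovász (1979). We include a proof because our families mix dimensions one and two.

**Lemma 7.**

1. Every family satisfies $\delta\le\operatorname{ex}\mathcal F+(n-\operatorname{rk}\mathcal F)$.
2. If some family has rank $n$, then some family has rank $n$ and excess $\delta$.
3. $\delta=n-\max_{\Omega\in\mathcal A}\dim(S+\operatorname{im}\Omega)$.

**Proof.** (1) List the members of $\mathcal F$. Mark $V$ if it raises the rank of its predecessors by $\dim V$. The marked modes form a matching. Each unmarked mode raises the rank by at most one and the excess by at least one. So the matching has rank at least $\operatorname{rk}\mathcal F-\operatorname{ex}\mathcal F$.

(2) Start from a matching of rank $n-\delta$, and add modes that raise the rank until it equals $n$. There are at most $\delta$ additions, and each raises the excess by at most one. By (1), the final excess is exactly $\delta$.

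(3) Given a matching, sum the matrices of its oscillating members to obtain $\Omega$. Then $S+\operatorname{im}\Omega$ contains $HV$ for every member $V$.

Conversely, let $\Omega=\sum_i\tau_i(v_iw_i^\top-w_iv_i^\top)$ have rank $2h$, and put $\omega=\sum_i\tau_i\,v_i\wedge w_i$. Then $\omega^h$ is a non-zero multiple of the wedge of a basis of $\operatorname{im}\Omega$. Extend this basis to one of $S+\operatorname{im}\Omega$ by initial values $f_1,\dots,f_j$ of real modes. The expansion of $\omega^h\wedge f_1\wedge\dots\wedge f_j\ne0$ has a non-zero term, which gives a matching of rank $2h+j$. ∎

### 3.4 Linear refinement of minimal order

Let $(C_o,T_o)$ be the observable part of $(C_a,T)$, and define the pencil

$$P(s)=\begin{bmatrix}sE-A&-B&0\\ C&0&-C_o\\ 0&0&sI-T_o\end{bmatrix}.$$

The map $(x,u,x_o)\mapsto x$ is a bijection from the solutions of $P(\sigma)(x,u,x_o)=0$ onto $\mathcal Z$.

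**Assumption 2.** The finite zeros of $P$ are semisimple, that is, no non-zero invariant polynomial of $P$ has a repeated root.

For a square invertible plant, $\det P$ is the product of the plant's zero polynomial and the characteristic polynomial of $T_o$. It then suffices that these zeros and poles are all distinct.

**Theorem 8.** Under Assumptions 1 and 2, $\mu_{\rm lin}=\delta\le\lfloor m/2\rfloor$.

**Proof.** The Smith form of $P$ gives

$$\mathcal Z=\mathcal Z_0\oplus\Gamma(\sigma)(\mathbb R^q)^{\mathbb N}$$

for some $q\ge0$. Here $\Gamma(\sigma)$ is an injective polynomial operator, and $\mathcal Z_0$ is a finite-dimensional invariant subspace on which $\sigma$ is diagonalisable over $\mathbb C$.

Let $Q$ be a cover; one exists by Lemma 3. Decompose it into cyclic subspaces with generators $z_j$ and minimal polynomials $\chi_j$ of degrees $d_j$. Then $\sum_jd_j=\dim Q$, and the vectors $z_j(t)$ with $t<d_j$ span $\mathbb R^n$.

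Write $z_j=v_j+\Gamma(\sigma)w_j$ with $v_j\in\mathcal Z_0$. Both $v_j$ and $w_j$ are annihilated by $\chi_j(\sigma)$. The minimal polynomial $\psi_j$ of $v_j$ has simple roots and divides $\chi_j$. Hence $\chi_j$ can be approximated by real monic multiples $\chi_j'$ of $\psi_j$ that have degree $d_j$ and simple roots.

Let $w_j'$ solve $\chi_j'(\sigma)w_j'=0$ with the same first $d_j$ samples as $w_j$, and put $z_j'=v_j+\Gamma(\sigma)w_j'$. As $\chi_j'\to\chi_j$, we have $z_j'(t)\to z_j(t)$ for each $t$. For a close enough approximation, the vectors $z_j'(t)$ with $t<d_j$ still span $\mathbb R^n$.

The invariant subspace generated by $z_j'$ has dimension at most $d_j$. It is annihilated by $\chi_j'(\sigma)$, so it is a direct sum of modes. Together these modes form a family of rank $n$ and excess at most $\dim Q-n$. Lemma 7(1) yields $\dim Q\ge n+\delta$. Conversely, the family of Lemma 7(2) spans a cover of dimension at most $n+\delta$. By Lemma 2, $\mu_{\rm lin}=\delta$.

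It remains to bound $\delta$. Lemma 3 with $\mathcal W'=0$ gives an invariant $Q$ that $H$ maps isomorphically onto $\mathcal V$. Enlarge $Q$ successively by modes $V$ with $HV\not\subseteq HQ$ until it is a cover. A step raises $\dim Q-\dim HQ$ by at most one, and only if $V$ is oscillating.

At each step $CV\not\subseteq CQ$, since otherwise $HV\subseteq HQ+\mathcal V=HQ$. The invariant subspace $\{z\in V\mid Cz\in CQ\}$ is thus proper, and so it is zero. Hence the dimension of $CQ\subseteq\mathcal W$ grows by $\dim V$. At most $\lfloor m/2\rfloor$ oscillating modes can therefore be added. ∎

**Example 3.** Take a graph on $\{1,\dots,n\}$ without isolated vertices, and the algebraic plant on $\mathbb R^n$. Give the abstract loop one oscillator $c_e^+=\lambda_ec_e$, $c_e\in\mathbb C$, for each edge $e=\{i,j\}$ with $i<j$. The $\lambda_e$ are distinct and lie in the open upper half-plane. Let this oscillator contribute $\operatorname{Re}c_e$ to $y_i$ and $\operatorname{Im}c_e$ to $y_j$.

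Matchings of modes are then matchings of the graph, and a generic element of $\mathcal A$ is its Tutte matrix. A static linear refinement exists precisely when the graph has a perfect matching.

### 3.5 Main result: Lipschitz refinement of minimal order

We now admit nonlinear and time-varying controllers. The space $\mathcal Z$ is finite-dimensional exactly when the plant is left-invertible, meaning that its zero pencil has full column normal rank. The eigenvalues of $\sigma$ on $\mathcal Z$ are then the finite zeros of $P$.

**Assumption 3.** The space $\mathcal Z$ is finite-dimensional and the eigenvalues of $\sigma$ on it are simple. Let $\lambda_1,\dots,\lambda_N$ be those with non-negative imaginary part. Their moduli are pairwise distinct and differ from $0$ and $1$. The arguments of the non-real $\lambda_j$, together with $\pi$, are linearly independent over $\mathbb Q$.

The spectral conditions exclude a null set of eigenvalue configurations and do not restrict the eigenvectors. Assumption 3 implies Assumption 2.

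Under Assumption 3 there are exactly $N$ modes, and $\mathcal Z=V_1\oplus\dots\oplus V_N$. We identify $V_j$ with $\mathbb R$ or $\mathbb C$ so that $\sigma$ acts as multiplication by $\lambda_j$, and we use the Euclidean norm in these coordinates. All dimensions are real.

For a set $\mathcal F$ of modes, let

$$K_{\mathcal F}=\ker H\cap\bigoplus_{V\in\mathcal F}V,$$

so that $\dim K_{\mathcal F}=\operatorname{ex}\mathcal F$. If $K_{\mathcal F}$ projects onto a member $V$, then $HV$ lies in the sum of the images of the other members. Consequently,

$$\operatorname{rk}(\mathcal F\setminus\{V\})<\operatorname{rk}\mathcal F\quad\Longrightarrow\quad K_{\mathcal F}\text{ projects into a proper subspace of }V. \tag{4}$$

We prove $\mu_{\rm Lip}=\lceil\delta/2\rceil$ in three steps, all under Assumption 3:

i) a Lipschitz refinement constrains the limits of a sequence of subspaces;

ii) this constraint bounds the deficiency;

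iii) two oscillating modes can share one controller state.

#### i) From a controller to a sequence of subspaces

Limits of subspaces are taken in the Grassmannian.

**Lemma 9.** If a Lipschitz refinement of order $\ell$ exists, then there is an $n$-dimensional subspace $L\subseteq\mathcal Z$ such that every limit point $L'$ of $(\sigma^tL)_{t\in\mathbb N}$ satisfies

$$\dim(L'\cap\ker H)\le\ell. \tag{5}$$

**Proof.** We may assume $\ell<n$. Let $\tau(x_0)\in\mathcal Z$ be the controlled trajectory from $x_0\in\mathbb X_0$, and let $\xi_t(x_0)$ be the controller state at time $t$.

Since $\mathcal Z$ is finite-dimensional, the map $z\mapsto(z(0),\dots,z(h))$ is injective on it for some $h$. Hence $\tau$ is Lipschitz, as is each $\xi_t$. Moreover, $x(t),\dots,x(t+h)$ are Lipschitz functions of $(x(t),\xi(t))$, uniformly in $t$. So there is a constant $c$, independent of $t$, with

$$\|\sigma^t(\tau(x_0)-\tau(x_0'))\|\le c\,\|H\sigma^t(\tau(x_0)-\tau(x_0'))\|+c\,\|\xi_t(x_0)-\xi_t(x_0')\|. \tag{6}$$

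By Rademacher's theorem, Lipschitz maps are differentiable almost everywhere. Choose an interior point of $\mathbb X_0$ at which $\tau$ and all $\xi_t$ are differentiable, and put $L=\operatorname{im}D\tau$ there. As $H\tau(x_0)=x_0$, the derivative $D\tau$ is injective.

Differentiating (6) shows that $\|z\|\le c\|Hz\|$ on $\sigma^tD\tau(\ker D\xi_t)$. Since $\sigma$ is invertible, each $\sigma^tL$ thus has an $(n-\ell)$-dimensional subspace on which this inequality holds. By compactness of the Grassmannian, so does $L'$. That subspace meets $\ker H$ trivially, which proves (5). ∎

#### ii) From the limit subspaces to the deficiency

The first part of the next proof is the usual convergence argument for subspace iteration (Parlett and Poole, 1973).

**Lemma 10.** If a subspace $L$ as in Lemma 9 exists, then $\delta\le2\ell$.

**Proof.** Order the modes so that $|\lambda_1|>\dots>|\lambda_N|$. Write $\sigma=U\Delta$, where $\Delta$ multiplies $V_j$ by $|\lambda_j|$ and $U$ multiplies it by $\lambda_j/|\lambda_j|$.

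Let $L_j$ be the projection of $L\cap(V_j\oplus\dots\oplus V_N)$ to $V_j$. Lifting a basis of each $L_j$ to this intersection gives a basis of $L$. For such a lift $z$, the vectors $|\lambda_j|^{-t}\Delta^tz$ converge to its component in $V_j$. Therefore $\Delta^tL\to\bigoplus_jL_j$.

Choose any unit complex number $g_j$ for each oscillating mode, and put $g_j=1$ for the real modes. By Kronecker's theorem and the independence of the arguments, $U^t\to\operatorname{diag}(g_j)$ along a sequence of even times tending to infinity. Thus (5) holds for every subspace

$$L'=\bigoplus_j g_jL_j. \tag{7}$$

Let $\mathcal P$ be the set of modes with $L_j=V_j$, and let $\mathcal I$ be the set of oscillating modes with $\dim L_j=1$. All other $L_j$ are zero. By (5),

$$\operatorname{rk}(\mathcal P\cup\mathcal I)\ge\dim HL'\ge n-\ell.$$

Choose an inclusion-minimal $\mathcal J\subseteq\mathcal I$ for which $\mathcal F=\mathcal P\cup\mathcal J$ has the same rank as $\mathcal P\cup\mathcal I$. By (4), the projection of $K_{\mathcal F}$ to each $V_j\in\mathcal J$ lies in a line. Choose $g_j$ so that $g_jL_j$ is this line. Then $K_{\mathcal F}$ is contained in (7), and (5) gives $\operatorname{ex}\mathcal F\le\ell$.

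Lemma 7(1) now yields $\delta\le\operatorname{ex}\mathcal F+(n-\operatorname{rk}\mathcal F)\le2\ell$. ∎

#### iii) One controller state for two modes

The construction makes one mode a function of another mode of larger modulus, as on a slow invariant manifold (cf. Haller and Ponsioen, 2016). In the time-invariant version, the amplitude of the dominant mode also serves as a clock.

**Proposition 11.** There is a refinement of order $\lceil\delta/2\rceil$ with $\gamma$ linear and with linear maps $\Phi_t$ of uniformly bounded norm. There is also one of the same order with $\gamma$ affine and a single time-invariant Lipschitz map $\Phi$.

**Proof.** For $\delta\le1$ this follows from Theorem 8, so let $\delta\ge2$. Take a family $\mathcal F$ of rank $n$ and excess $\delta$. Removing any member lowers its rank, since otherwise Lemma 7(1) would be violated. In particular, its members are distinct. Their sum $Q$ has dimension $n+\delta$, and $K=K_{\mathcal F}$ has dimension $\delta$.

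*Coordinates.* By (4), $K$ projects to zero in each real mode and into a line in each oscillating mode. Rotate the complex coordinates so that these lines are the real axes. The coordinates of the oscillating modes are then real functionals on $K$ that separate its points. We can select $\delta$ of them so that

$$(c_1,\dots,c_\delta):K\to\mathbb R^\delta\quad\text{is an isomorphism}. \tag{8}$$

Renumber so that $c_j$ has eigenvalue $\lambda_j$ and $|\lambda_1|>\dots>|\lambda_\delta|$. On $Q$, define

$$\Xi=(\operatorname{Re}c_1,\operatorname{Re}c_3,\dots),\qquad \Theta=(c_2,c_4,\dots),\qquad J=(H,\Xi).$$

The map $\Xi$ has $\lceil\delta/2\rceil$ real components and will give the controller state. By (8), $J$ is injective on $\ker\Theta$. By compactness of the unit sphere, there is $\eta>0$ such that all $z\in Q$ satisfy

$$\|\Theta z\|\le\eta\|z\|\quad\Longrightarrow\quad\|Jz\|\ge\eta\|z\|. \tag{9}$$

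Let $L\subseteq Q$ be defined by

$$c_{2j}=\mathrm i\eta\,c_{2j-1}\qquad(1\le j\le\lfloor\delta/2\rfloor),$$

together with $\operatorname{Re}c_\delta=0$ if $\delta$ is odd. These are $\delta$ independent real equations, so $\dim L=n$. The $c_j$ are real on $K$, so (8) gives $L\cap K=0$. Hence $H|_L$ has an inverse $\Lambda:\mathbb R^n\to L$.

*The time-varying controller.* On $\sigma^tL$ we have $|c_{2j}|\le\eta|c_{2j-1}|$. By (9), $J|_{\sigma^tL}$ has a linear left inverse $J_t$ of norm at most $1/\eta$. Take $\Phi_t=J\sigma J_t$ and $\gamma=\Xi\Lambda$. By induction, (2) gives $(x(t),\xi(t))=J\sigma^t\Lambda x_0$. Thus $x=\Lambda x_0\in\mathcal Z$.

*The time-invariant controller.* By (8), there is $z^*\in K$ with $c_j(z^*)=1$ for odd $j$ and $c_j(z^*)=0$ for even $j$. For $R>0$, put

$$\tau(x_0)=\Lambda x_0+Rz^*,\qquad \mathcal O=\bigcup_{t\in\mathbb N}\sigma^t\tau(\mathbb X_0).$$

Then $H\tau(x_0)=x_0$. Since $\mathbb X_0$ is bounded, there is $\rho>0$ with $|c_j(\Lambda x_0)|\le\rho$ for all $j$ and all $x_0\in\mathbb X_0$. We claim that, for large $R$,

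$$|c_{2j}(z-z')|\le\eta\,|c_{2j-1}(z-z')|\qquad\text{for all }z,z'\in\mathcal O. \tag{10}$$

Fix $j$, and write $\alpha=\lambda_{2j-1}$ and $\beta=\lambda_{2j}$. A point of $\sigma^t\tau(\mathbb X_0)$ has

$$c_{2j-1}=\alpha^t(R+w),\qquad c_{2j}=\mathrm i\eta\beta^tw,\qquad |w|\le\rho.$$

If $z$ and $z'$ belong to the same time $t$, then (10) follows from $|\beta|<|\alpha|$. If they belong to times $t\ne t'$, put $M=\max(|\alpha|^t,|\alpha|^{t'})$ and $\theta=\min(|\alpha|,1/|\alpha|)<1$. Then

$$|c_{2j}(z-z')|\le2\eta\rho M,\qquad |c_{2j-1}(z-z')|\ge M\big(R-\rho-\theta(R+\rho)\big).$$

So (10) holds once $R\ge4\rho/(1-\theta)$. Choose $R$ to satisfy this for every $j$.

By (9) and (10), $\|Jz-Jz'\|\ge\eta\|z-z'\|$ on $\mathcal O$. The rule $\Phi(Jz)=J\sigma z$ therefore defines a Lipschitz map on $J\mathcal O$. Extend each of its components to a Lipschitz function on the whole space by McShane's extension theorem, and take $\gamma=\Xi\tau$. Then (2) gives $(x(t),\xi(t))=J\sigma^t\tau(x_0)$, so $x=\tau(x_0)\in\mathcal Z$. ∎

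#### The minimal orders

The three steps combine to give the main result.

**Theorem 12.** Under Assumptions 1 and 3,

$$\mu_{\rm lin}=\delta,\qquad \mu_{\rm Lip}=\lceil\delta/2\rceil,\qquad \mu_{\rm cont}=0.$$

The value $\mu_{\rm Lip}$ is attained by a time-invariant controller, and also by a linear time-varying one.

**Proof.** The first equality is Theorem 8. Lemmas 9 and 10 give $\mu_{\rm Lip}\ge\lceil\delta/2\rceil$, and Proposition 11 gives both controllers of that order.

For the last equality, the complements of $\sigma^{-t}\ker H$ form an open dense subset of the Grassmannian of $n$-dimensional subspaces of $\mathcal Z$. By Baire's theorem, some $L$ is a complement for every $t$. Then $\Phi_t=H\sigma(H|_{\sigma^tL})^{-1}$ is a continuous refinement of order zero. ∎

If $\delta>0$, the gains of this last controller are necessarily unbounded. If all $|\lambda_j|<1$, the plant and controller states in Proposition 11 decay exponentially from every $x_0\in\mathbb X_0$.

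The saving of half the states cannot be seen by linearisation. Suppose that $0$ is interior to $\mathbb X_0$ and that a time-invariant refinement has $\gamma(0)=0$ and $\Phi(0)=0$, with both maps differentiable there. Since $\mathcal Z$ is closed under scaling and pointwise limits, the derivatives form a linear refinement. Its order is then at least $\delta$. The time-invariant controller of Proposition 11 avoids this bound by starting its own state away from zero.

The independence of the arguments cannot be dropped from Assumption 3. Take the algebraic plant on $\mathbb R^d$, and let $\mathcal W$ be given by $y_j(t+2)=-r_j^2y_j(t)$ with distinct $r_j\in(0,1)$. Every mode has dimension two and rank one, so $\delta=d$. Yet $x_j(t+1)=(-1)^tr_jx_j(t)$ is a Lipschitz refinement of order zero.

**Example 4 (Example 1, continued).** The state trajectories of one channel are $x=(w,\sigma w,\sigma^2w)$, with output $y=b(\sigma)w$. Such a trajectory belongs to $\mathcal Z$ exactly when $a(\sigma)b(\sigma)w=0$. There are two oscillating modes, each of rank two, in a state space of dimension three. A largest matching contains one of them, so $d$ channels have $\delta=d$.

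For almost every choice of the non-real roots, including almost every choice inside the unit disc, Assumption 3 holds and

$$\mu_{\rm lin}=m/2,\qquad \mu_{\rm Lip}=\lceil m/4\rceil.$$

The bound $\lfloor m/2\rfloor$ of Theorem 8 is thus attained by a reduced-order abstraction with a stabilising decentralised controller.

For $d=1$, the orders $n=3$ and $m=2$ are those of the closing example of Chen et al. (2017), but here no static Lipschitz refinement exists under Assumption 3. In this case $\mu_{\rm lin}=1$ on an open set of abstract controllers, so Theorem 5 is also sharp.

## 4. Conclusion

For static linear abstract controllers and the initial sets of Assumption 1, we have determined how far the $m$ controller states used by Chen et al. (2017) can be reduced. In the worst case, linear refinement needs $m-k$ states for $k\ge2$ outputs, and continuous refinement needs about $m/2$. With semisimple zeros, the least linear order is a matching deficiency. For left-invertible plants with spectrum in general position, Lipschitz controllers need exactly half of it, rounded up.

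We have not obtained an exact Lipschitz order for resonant spectra, for modes of equal modulus, or for plants that are not left-invertible. These cases remain open, as does the corresponding question for nonlinear abstract controllers.
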